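# Doubling the Latent Dimension Removes Spurious Likelihood Maxima in Gaussian Latent Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the population likelihood of Gaussian latent tree models whose nodes are vectors of any dimension, with correlations of any sign. Suppose the true covariance has rank at most $r$ across every edge of a binary tree. This covers latent trees with $r$-dimensional nodes, $r$-factor models, time-varying linear dynamical systems and latent graphical models of bounded treewidth. We prove that if the fitted latent nodes have dimension at least $2r$, then the true distribution is the only local maximum of the likelihood, boundary points included. From every parameter, some continuous path reaches it without ever lowering the likelihood. Both statements can fail in dimension $2r-1$, even for a well-specified model. If the latent vectors sit on the edges, dimension $r$ is enough. For that model, a randomly initialized EM algorithm that re-roots its latent variables between updates reaches the true distribution exactly after $4n-6$ updates, where $n$ is the number of leaves. It also has polynomial sample complexity.

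## 1 Introduction

Latent variable models are usually fitted by improving the likelihood locally. The likelihood is rarely concave, so this can fail even with a correct model and unlimited data. The standard local method is the Expectation-Maximization (EM) algorithm [DLR77], which alternates two steps:

- **(E-step)** complete the data, using the current conditional law of the latent variables;
- **(M-step)** fit the model to the completed data by maximum likelihood.

Global guarantees are known in some special families, such as balanced mixtures of two Gaussians [XHM16, DTZ17]. With three components there can already be bad local maxima [JZB+16]. Fitting a larger model than necessary sometimes removes bad maxima [XHM18], but it is seldom known how much larger the model must be.

We study this question for latent tree models, which are central in phylogenetics, network tomography and multiscale signal processing [Zwi18]. They can be learned by distance and spectral methods [ACH+11, PSI+12], but their likelihood is much less understood. Our starting point is the work of Dagan, Daskalakis and Kandiros [DDK22] on Gaussian trees with scalar nodes and positive correlations. They show that the truth is the only interior stationary point of the population likelihood. For a single latent node, they also show that EM converges to it with polynomially many samples and iterations. For binary variables, Clancy, Lyu and Roch [CLR25] prove strong concavity in a box around the truth.

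The argument of [DDK22] ends in a system of scalar quadratic equations with positive unknowns. It does not extend to vector-valued nodes, which are needed as soon as there are two factors, a multidimensional state, or cycles in the underlying graph.

> **Main Question:** *Does the population likelihood of a Gaussian latent tree with vector-valued nodes have spurious local maxima? If so, how much overparametrization removes them, and can a likelihood ascent method find the truth efficiently?*

The answer is governed by one number. Each edge splits the observed variables into two groups. The *cut rank* of a distribution is the largest rank of the cross-covariance over these splits. Our main result is the following (formally, Theorems 3 and 4).

**Informal Theorem 1.** *Let the truth have cut rank at most $r$ on a binary tree, and fit latent nodes of dimension $d\ge 2r$. Then the true distribution is the only local maximum of the population likelihood among the distributions of the model. From every parameter it can be reached by a continuous path along which the likelihood never decreases. For every $r\geq2$, both claims can fail when $d=2r-1$, even if the model contains the truth.*

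No assumption is made on signs, on the strength of correlations, or on the size or depth of the tree. The theorem applies to:

- latent trees with $r$-dimensional nodes and arbitrary degrees, using any binary refinement;
- time-varying linear state-space models with $r$ states, using a caterpillar;
- $r$-factor models, using any binary tree at all;
- marginals of Gaussian graphical models of treewidth less than $r$, using a tree decomposition.

The proof passes through a second model, which has a latent vector on each edge. That model needs no doubling and has a fast algorithm (formally, Theorems 1 and 2).

**Informal Theorem 2.** *With $r$-dimensional latent edges, the truth is again the only local maximum. Randomly initialized EM, with a re-rooting of the latent variables before each update, reaches it exactly after $4n-6$ updates. From samples it reaches total variation error $\epsilon$ in the same number of updates. The sample size is polynomial in the dimension, the condition number and $1/\epsilon$.*

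Re-rooting changes the latent variables but not the observed distribution, as in the alternating data augmentations of [MvD97]. We do not claim that unmodified EM converges globally. Remark 1 shows that moves which preserve the observed distribution can be unavoidable. As in [DDK22], the tree is given.

The closest landscape results that we know concern other models or losses. Åström and Söderström [ÅS74] treat stationary scalar ARMA processes. Furman et al. [FWBH26] show that minimum-norm local minima of tree tensor networks are global, for realizable targets and the square loss. Chen, Li and Lu [CLL20] prove one-loop convergence of alternating least squares for overparametrized tensor rings. Matrices of small cut rank are called hierarchically semiseparable in numerical analysis, and [ACK+25] gives Frobenius-norm approximation algorithms for them. Monotone paths as a landscape criterion come from work on neural networks [VBB19].

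**Proof Ideas.** It is shown in [DDK22] that, at a stationary point, the two messages that meet on an edge have the same second moments under the model and under the truth. We read this as a statement about rank: *a local maximum cannot use more rank across an edge than the truth has.* We prove it by induction from the leaves, using only perturbations that remain feasible on the boundary. The doubled dimension lets each node store the messages of both of its children, which keeps the induction going. A local maximum therefore has cut rank at most $r$.

Among such distributions there are two kinds of edges. Edges of rank below $r$ allow further perturbations, which force further moments to match. On edges of rank exactly $r$, the matched moments already determine the true cross-covariance, as in a skeleton decomposition [GTZ97].

Our messages are the predictor spaces of stochastic realization theory [Aka75, FW01]. The sweep is modeled on alternating schemes for tensors [HRS12], and its analysis uses the randomized range finder [HMT11].

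## 2 Tree models with latent edges

### 2.1 Definitions and basic properties

Throughout, $T$ is a tree with $n\ge3$ leaves whose internal vertices have degree three. Leaf $i$ carries an observed vector $x_i\in\mathbb R^{p_i}$, and $x\in\mathbb R^p$ collects them all. All laws are centered Gaussians, and $r\ge1$.

If an edge $e$ splits the leaves into $A$ and $B$, put $\operatorname{rank}_e\Sigma=\operatorname{rank}\Sigma_{AB}$. Let
$$\mathcal R_r=\{\Sigma\succ0:\ \operatorname{rank}_e\Sigma\le r\text{ for all }e\}.$$
The true covariance is $\Sigma^*\succ0$. Maximizing the population likelihood means minimizing
$$D(\Sigma)=\mathrm{KL}(\Sigma^*\|\Sigma)=\tfrac12\left(\operatorname{tr}(\Sigma^{-1}\Sigma^*)-\log\det(\Sigma^{-1}\Sigma^*)-p\right).$$
The sublevel sets of $D$ in the positive definite cone are compact. We write $\Delta=\Sigma^*-\Sigma$.

**The model.** A *latent edge model* is a joint Gaussian law of $x$ and of vectors $z_e$ of dimension at most $r$, one per edge. The variables on the two sides of $e$ must be independent given $z_e$. We require $\operatorname{Cov}(x)\succ0$, but the joint law may be singular. Since $z_e$ separates the two sides, $\operatorname{Cov}(x)\in\mathcal R_r$.

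Let $z_v$ collect the $z_e$ on the edges at $v$, together with $x_v$ if $v$ is a leaf. The law is determined by the covariances of the $z_v$.

Given a data covariance $S$, the *EM update* draws $x\sim N(0,S)$, draws $z$ from the current law given $x$, and returns the model with the resulting covariances of the $z_v$. For nonsingular laws this is the usual EM update, because the M-step of a decomposable model matches clique marginals. Population EM is the case $S=\Sigma^*$.

**Messages.** We identify $a\in\mathbb R^p$ with the variable $a^\top x$. Then $\Sigma(a,b)=a^\top\Sigma b$ is an inner product. For a directed edge $u\to v$, let $V_{u\to v}$ be the space of vectors supported on the leaves on the side of $u$. With orthogonality taken under $\Sigma$, define
$$N_{u\to v}=\{a\in V_{u\to v}:a\perp V_{v\to u}\},\qquad F_{u\to v}=V_{u\to v}\ominus N_{u\to v}.$$
The *message* $F_{u\to v}$ is the projection of $V_{v\to u}$ onto $V_{u\to v}$. Its dimension is $\operatorname{rank}_{uv}\Sigma$, and $\Sigma$ pairs $F_{u\to v}$ with $F_{v\to u}$ nondegenerately.

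Let $X_v$ be the span of the coordinates of $x_v$ if $v$ is a leaf, and $0$ otherwise. For a connected set $C$ of vertices, put
$$U_C=\bigoplus_{v\in C}X_v\ \oplus\bigoplus_{u\to v\text{ entering }C}F_{u\to v}.$$

**Lemma 1.** *Let $C$ be connected.*

*(a) $\mathbb R^p$ is the orthogonal sum of $U_C$ and the spaces $N_{u\to v}$ of the edges entering $C$.*

*(b) Let $u\to v$ enter $C$, and write $U_C=W\oplus F_{u\to v}$, where $W$ collects the other summands. Then $F_{v\to u}\subseteq W$.*

*(c) If $u\to v$ is any edge not inside $C$, directed towards $C$, then $N_{u\to v}\perp U_C$.*

*Proof.* Each $N_{u\to v}$ is orthogonal to $F_{u\to v}$ and to everything supported outside its branch. This gives (a).

For (b), $V_{v\to u}$ is the orthogonal sum of $W$ and the spaces $N$ of the other entering edges. Those spaces are orthogonal to $V_{u\to v}$, so the projection of $V_{u\to v}$ lies in $W$.

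For (c), let $u'\to v'$ be the edge by which the branch containing $u\to v$ enters $C$. The definition gives $N_{u\to v}\subseteq N_{u'\to v'}$. Now apply (a). ∎

When $T$ has a root $o$ and $c\ne o$ has parent $v$, we abbreviate
$$V_c^{\downarrow}=V_{c\to v},\qquad V_c^{\uparrow}=V_{v\to c},\qquad F_c=F_{c\to v},\qquad W_c=X_c\oplus\bigoplus_{k\text{ child of }c}F_k .$$
Lemma 1(b) says that the messages are nested: $F_c\subseteq W_c$.

Given $\Sigma\in\mathcal R_r$, put a basis of $F_c$ on the edge above $c$. The variables below that edge lie in $V_c^\downarrow$, and those above it lie in $F_c\oplus V_c^\uparrow$. So this is a latent edge model. Hence the observed covariances of latent edge models are exactly $\mathcal R_r$.

### 2.2 Local maxima and EM fixed points

**Theorem 1.** *Let $\Sigma^*\in\mathcal R_r$.*

*(a) The only local minimum of $D$ on $\mathcal R_r$ is $\Sigma^*$.*

*(b) Let $\Sigma$ be the observed covariance of a nonsingular fixed point of population EM. Then $\operatorname{rank}_e\Sigma\le\operatorname{rank}_e\Sigma^*$ for all $e$. If equality holds for all $e$, then $\Sigma=\Sigma^*$.*

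Part (b) is the counterpart, for any dimension and any signs, of the uniqueness theorem of [DDK22]: every wrong fixed point is rank deficient. Both parts rest on the following lemma.

**Lemma 2.** *Partition the vertices of $T$ into connected sets. Suppose that $\Delta$ vanishes on $U_C\times U_C$ for every part $C$, and that $\operatorname{rank}_e\Sigma\ge\operatorname{rank}_e\Sigma^*$ for every edge $e$ between two parts. Then $\Sigma=\Sigma^*$.*

*Proof.* Since $U_T=\mathbb R^p$, it suffices to show that two adjacent parts $C\ni u$ and $C'\ni v$ can be merged along the edge $e=uv$. Put $F=F_{u\to v}$ and $F'=F_{v\to u}$. By Lemma 1(b),
$$U_C=W\oplus F',\qquad U_{C'}=F\oplus W',\qquad U_{C\cup C'}=W\oplus W',$$
with $F\subseteq W$ and $F'\subseteq W'$. We must show that $\Delta(W,W')=0$.

The forms $\Sigma^*$ and $\Sigma$ agree on $F\times F'$, where they have rank $\operatorname{rank}_e\Sigma\ge\operatorname{rank}_e\Sigma^*$. So the functionals $\Sigma^*(\cdot,b)$ on $V_{u\to v}$ with $b\in F'$ already span those with $b\in V_{v\to u}$. That is, for $\nu\in V_{u\to v}$,
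$$\Sigma^*(\nu,F')=0\quad\Longrightarrow\quad\Sigma^*(\nu,V_{v\to u})=0.\tag{1}$$

Write $a\in W$ as $f+\nu$, with $f\in F$ and $\nu\in N_{u\to v}$. Then $\nu\in W$, so $\Sigma^*(\nu,F')=\Sigma(\nu,F')=0$. By (1), $\Sigma^*(\nu,W')=0=\Sigma(\nu,W')$. Also $\Delta(f,W')=0$, because $f$ and $W'$ lie in $U_{C'}$. Hence $\Delta(a,W')=0$. ∎

*Proof of Theorem 1.* (a) Let $\Sigma$ be a local minimum. Delete the edges with $\operatorname{rank}_e\Sigma=r$, and let $C$ be a remaining component. For $a\in U_C$ put
$$\Sigma_t=\Sigma+t(\Sigma a)(\Sigma a)^\top .$$
Edges inside $C$ had rank less than $r$, and their rank grows by at most one. For any other edge $u\to v$, directed towards $C$, Lemma 1(c) gives $\Sigma_t(N_{u\to v},V_{v\to u})=0$, so its rank does not grow.

Thus $\Sigma_t\in\mathcal R_r$ for small $t$ of either sign, and
$$0=\tfrac{d}{dt}D(\Sigma_t)\big|_{t=0}=-\tfrac12\Delta(a,a).$$
So $\Delta$ vanishes on each $U_C$, and Lemma 2 applies.

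(b) Let $\hat z_v=\mathbb E[z_v\mid x]$ under the model. The conditional covariance of $z_v$ does not depend on $x$. The fixed point equations therefore say that $\Delta$ vanishes on the span of the coordinates of $\hat z_v$.

This span contains $U_{\{v\}}$. To see this, let $a\perp\hat z_v$, so that $\mathbb E[a\mid z_v]=0$. Write $a=a_0+\sum_u a_u$, with $a_0\in X_v$ and $a_u\in V_{u\to v}$ for the neighbors $u$ of $v$. Then
$$a_0+\sum_u\mathbb E[a_u\mid z_{uv}]=0.$$
Since $z_v$ is nonsingular, every term is zero. Thus $a_0=0$ and $a_u\in N_{u\to v}$, which gives $a\perp U_{\{v\}}$.

So $\Delta$ vanishes on every $U_{\{v\}}$. In particular $\Sigma^*=\Sigma$ on $F_{u\to v}\times F_{v\to u}$, which gives the rank inequality. The last claim is Lemma 2 with singleton parts. ∎

### 2.3 Convergence from finitely many samples and updates

Let $S\succ0$ be any data covariance. In this subsection, projections and orthogonal complements are taken under $S$.

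A *rooted system* $\mathcal H$ consists of a root $o$ and, for each $c\neq o$, a subspace $H_c$ of dimension at most $r$, such that
$$H_c\subseteq Y_c:=X_c\oplus\bigoplus_{k\text{ child of }c}H_k .$$
Define $Y_o$ by the same formula and put $H_o=0$.

We call $\Sigma$ *compatible* with $\mathcal H$ if its messages satisfy $F_c\subseteq H_c$ for all $c\ne o$. In that case, placing a basis of $H_c$ on the edge above $c$ gives a latent edge model with observed covariance $\Sigma$.

The spaces $Z_c=Y_c\ominus H_c$ have direct sum $\mathbb R^p$. Let $\Sigma_{\mathcal H}$ be the covariance that agrees with $S$ on each $Z_c$ and makes different $Z_c$ uncorrelated.

To *re-root* from $o$ to a neighbor $c$, write $Y_o=H_c\oplus Y'$, where $Y'$ collects the other summands. Give $o$ the subspace $H_o=P_{Y'}H_c$, discard $H_c$, and make $c$ the root. The new latent vector on this edge is thus the regression of the old one on the other side of the edge.

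**Lemma 3.** *From any $\Sigma$ compatible with $\mathcal H$, with the latent vectors above, one EM update gives $\Sigma_{\mathcal H}$, and*
$$\mathrm{KL}(S\|\Sigma)=\mathrm{KL}(S\|\Sigma_{\mathcal H})+\mathrm{KL}(\Sigma_{\mathcal H}\|\Sigma).$$
*The matrix $\Sigma_{\mathcal H}$ is compatible with $\mathcal H$ and with every system obtained from $\mathcal H$ by one re-rooting.*

So re-rooting preserves the observed distribution, and the next EM update cannot lower the likelihood. This gives the following algorithm.

**Re-rooted EM.** Root $T$ at a leaf $o$. Draw a $p\times r$ standard Gaussian matrix $G$. Let $G_c$ be the column span of $G$ after zeroing the rows outside $V_c^\downarrow$. These spaces form a rooted system $\mathcal H$. Start from $\Sigma_{\mathcal H}$ and move the root along a depth-first tour of $T$, making one EM update after each move. Output the final covariance $\hat\Sigma$.

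The tour has $4n-6$ moves, and each requires only linear regressions.

**Theorem 2.** *Let $S\succ0$ have condition number $\kappa$, let $\mathrm{OPT}=\inf_{\Sigma\in\mathcal R_r}\mathrm{KL}(S\|\Sigma)$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\mathrm{KL}(S\|\hat\Sigma)\le 2\cdot10^4\,n^6r^8p^3\kappa^4\delta^{-6}\cdot\mathrm{OPT}.$$
*Consequently, for $\Sigma^*\in\mathcal R_r$:*

*(a) If $S=\Sigma^*$, then $\hat\Sigma=\Sigma^*$ almost surely.*

*(b) If $S$ is the empirical covariance of $m\ge\operatorname{poly}(p,r,\kappa(\Sigma^*),1/\delta)/\epsilon^2$ samples, with $\epsilon\in(0,1)$, then $N(0,\hat\Sigma)$ is within total variation distance $\epsilon$ of the truth with probability at least $1-2\delta$.*

The displayed bound holds for arbitrary data, so it also covers misspecification. We have not optimized the exponents. Lemma 3 and Theorem 2 are proved in Appendix B.

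## 3 Tree models with latent nodes

### 3.1 Definitions and the main theorem

We now turn to the standard model. Each internal vertex carries $y_v\sim N(0,I_d)$, each leaf carries $y_i=x_i$, and the joint Gaussian law is Markov on $T$. Fixing the latent covariances loses nothing, since latent vectors can be whitened and padded with independent noise.

A parameter $\theta$ lists the covariance of each leaf and the cross-covariance on each edge. Once the leaves are whitened, the edge matrices may be arbitrary contractions, and covariances multiply along paths. Singular values $0$ and $1$ are allowed, so the boundary is included.

Let $\Theta_d$ be the set of parameters whose observed covariance $\Sigma(\theta)$ is positive definite, and let $\mathcal M_d=\Sigma(\Theta_d)\subseteq\mathcal R_d$. Preimages of compact sets of positive definite matrices under $\theta\mapsto\Sigma(\theta)$ are compact.

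A *rotation* applies an orthogonal matrix to each latent vector. It is a homeomorphism of $\Theta_d$ that preserves $\Sigma(\theta)$.

**Theorem 3.** *Let $\Sigma^*\in\mathcal R_r$ and $d\ge2r$. Then $\Sigma^*\in\mathcal M_d$, and the following hold.*

*(a) The only local minimum of $D$ on $\mathcal M_d$ is $\Sigma^*$.*

*(b) For every $\theta_0\in\Theta_d$ there is a continuous path $(\theta_t)_{t\in[0,1]}$ in $\Theta_d$ such that $D(\Sigma(\theta_t))$ is non-increasing and $\Sigma(\theta_1)=\Sigma^*$.*

### 3.2 A canonical form for the latent nodes

Root $T$ at a leaf. We say that $\theta$ is *canonical at* an internal vertex $c$ if, up to rotation, $y_c=(w_c,\xi_c)$, where:

- $w_c$ is an orthonormal basis of $W_c$, and hence a linear function of $x$;
- $\xi_c$ is independent of all other variables.

Two parameters that have the same observed covariance and are canonical everywhere differ by a rotation.

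**Lemma 4.** *If $d\ge2r$, then $\mathcal R_r\subseteq\mathcal M_d$.*

*Proof.* For $\Sigma\in\mathcal R_r$ and internal $c$ we have $\dim W_c\le2r$, so we may define $y_c=(w_c,\xi_c)$ as above. Let $k$ be a child of $c$. Apart from independent padding, the variables in the branch of $k$ lie in $V_k^\downarrow=F_k\oplus N_{k\to c}$. By nestedness, all other variables lie in $F_k\oplus V_k^\uparrow$, which is orthogonal to $N_{k\to c}$.

Since $y_c$ determines the variables in $F_k$, the branch of $k$ is independent of the rest given $y_c$. This holds for both children, so the law is Markov. ∎

Call two parameters *linked* if they are joined by a continuous path in $\Theta_d$ along which $\Sigma(\theta)$ is constant. The next lemma is proved in Appendix A.

**Lemma 5.** *Let $u$ be an internal vertex with $\dim W_u\le d$, and let $\theta$ be canonical at all internal vertices below $u$. Then $\theta$ is linked to a parameter that is canonical at $u$ and at all internal vertices below $u$.*

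Call $\theta$ *trapped* if every parameter linked to it is a local minimum of $D\circ\Sigma$ on $\Theta_d$. We will show that trapped parameters are global minima.

### 3.3 A trapped parameter has no excess rank

**Lemma 6.** *Let $\Sigma^*\in\mathcal R_r$ and $d\ge2r$. If $\theta$ is trapped, then $\Sigma=\Sigma(\theta)\in\mathcal R_r$.*

*Proof.* Suppose not. Choose a non-root vertex $u$ with $\dim F_u>r$ such that $\dim F_c\le r$ for every $c$ below $u$. Then $\dim W_c\le 2r\le d$ for every internal $c$ at or below $u$. By Lemma 5, applied from the leaves upwards, we may assume that $\theta$ is canonical at all these vertices. It is still a local minimum.

Let $w=w_u$ if $u$ is internal, and $w=x_u$ if $u$ is a leaf. Let $x_A$ be the observations in the subtree of $u$ and $x_B$ the others. The vector $w$ is a linear function of $x_A$, and the observed law factors as
$$\Pr[x_B]\ \Pr[w\mid x_B]\ \Pr[x_A\mid w].$$
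Write the middle factor as $N(g,\Omega)$. Here $g=\mathbb E_\Sigma[w\mid x_B]$ is linear in $x_B$, and $\Omega\succ0$ because $\Sigma\succ0$.

We use two perturbations. Each preserves the Markov property and the dimensions. After whitening the latent vectors again, each gives a continuous family in $\Theta_d$ through $\theta$, even when $\theta$ is on the boundary.

*First, change the covariance of $w$ to a nearby $\Lambda$, keeping the law of everything else given $w$.* Then $D$ equals $\mathrm{KL}(\mathbb E_{\Sigma^*}[ww^\top]\,\|\,\Lambda)$ plus a constant. Local minimality gives
$$\mathbb E_{\Sigma^*}[ww^\top]=\mathbb E_\Sigma[ww^\top].\tag{2}$$

*Second, keep everything outside the subtree of $u$, and generate the subtree from $L^{-1}w$ in place of $w$, for $L$ near $I$.* Only the middle factor changes, so
$$D=\text{const}-\log\det L+\tfrac12\,\mathbb E_{\Sigma^*}\!\left[(Lw-g)^\top\Omega^{-1}(Lw-g)\right].$$
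The gradient vanishes at $L=I$, which gives
$$\mathbb E_{\Sigma^*}[(w-g)w^\top]=\Omega=\mathbb E_\Sigma[(w-g)w^\top].\tag{3}$$

Subtracting (3) from (2) yields
$$\mathbb E_{\Sigma^*}[gw^\top]=\mathbb E_\Sigma[gw^\top]=\mathbb E_\Sigma[gg^\top].$$
The left side is a true cross-covariance across the edge above $u$, so its rank is at most $r$. The right side has the same rank as $\operatorname{Cov}_\Sigma(w,x_B)$. Since $F_u\subseteq W_u$, that rank is $\dim F_u>r$, a contradiction. ∎

### 3.4 Proof of Theorem 3

Lemma 4 gives $\Sigma^*\in\mathcal M_d$.

**Every trapped $\theta$ has $\Sigma(\theta)=\Sigma^*$.** Put $\Sigma=\Sigma(\theta)$. By Lemma 6, $\Sigma\in\mathcal R_r$. Suppose $\Sigma\ne\Sigma^*$. By Theorem 1(a), there are $\Sigma_j\in\mathcal R_r$ with $\Sigma_j\to\Sigma$ and $D(\Sigma_j)<D(\Sigma)$.

By Lemma 4, $\Sigma_j=\Sigma(\theta_j)$ for some $\theta_j\in\Theta_d$. By compactness, a subsequence converges to some $\theta'$ with $\Sigma(\theta')=\Sigma$. This $\theta'$ is not a local minimum, and neither is any rotation of it.

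By Lemma 5, both $\theta$ and $\theta'$ are linked to parameters that are canonical everywhere, and those differ by a rotation. So $\theta$ is linked to a rotation of $\theta'$. This contradicts the assumption that $\theta$ is trapped.

**Part (a).** If $\Sigma$ is a local minimum on $\mathcal M_d$, then every parameter that realizes it is a local minimum on $\Theta_d$. These parameters are therefore trapped, so $\Sigma=\Sigma^*$.

**Part (b).** We use the triangulation theorem for functions [Cos00, Theorem 4.5]. It says that a continuous function on a compact set, definable in an o-minimal structure, becomes affine on each simplex after a homeomorphism with a finite simplicial complex. It applies to $D\circ\Sigma$ on the compact set $\{D\circ\Sigma\le D(\Sigma(\theta_0))\}$, because the real exponential field is o-minimal [Wil96].

From any point, a non-increasing segment leads to a vertex of the complex. There are finitely many vertices, so among the points reachable from $\theta_0$ by non-increasing paths there is one, $\theta_1$, of least value.

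Every parameter linked to $\theta_1$ is also reachable and has the same value. If such a parameter were not a local minimum, some simplex containing it would contain a point of smaller value. That point would be reachable too, which is impossible. So $\theta_1$ is trapped, and $\Sigma(\theta_1)=\Sigma^*$. ∎

### 3.5 The dimension $2r$ cannot be lowered

**Theorem 4.** *Let $r\ge2$, and suppose that three leaves of $T$ have dimension at least $r$. There is $\Sigma^*\in\mathcal R_r\cap\mathcal M_{2r-1}$ for which $D$ has a non-global local minimum on $\mathcal M_{2r-1}$. No non-increasing path in $\mathcal M_{2r-1}$ joins this minimum to $\Sigma^*$.*

The proof is in Appendix A. Thus $2r$ is the exact threshold as a function of the cut rank. We do not know the threshold under the stronger assumption $\Sigma^*\in\mathcal M_r$.

**Remark 1.** The path in Theorem 3(b) may have to begin with a flat stretch, however large $d$ is.

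Take three leaves, with $x_1\in\mathbb R^d$ and $x_2,x_3$ scalar. Let $\Sigma^*$ equal $I$ except for $\Sigma^*_{23}=\Sigma^*_{32}=c=1/20$. Consider the parameter with identity leaf covariances and edge matrices $R_1=I/2$, $R_2=R_3=0$. Its observed covariance is $I$.

A nearby parameter has observed covariance $I+E$ with $E_{ij}=R_iR_j^\top$ for $i\neq j$. Hence $|E_{23}|\le9\|E_{12}\|\|E_{13}\|\le\frac94\|E\|_F^2$, and
$$D(I+E)-D(I)\ge-cE_{23}+\left(\tfrac14-\tfrac c2\right)\|E\|_F^2-O(\|E\|_F^3)\ge0.$$
So this parameter is a non-global local minimum on $\Theta_d$. This is why Theorem 3(a) is stated for distributions.

## A Deferred proofs for latent nodes

### A.1 Proof of Lemma 5

Call the children of $u$ by $1,2$ and its parent by $3$, and whiten $y_1,y_2,y_3$. We change only the three edge matrices at $u$, and we keep the joint law of $(y_1,y_2,x_B)$ fixed, where $x_B$ denotes the observations outside the subtree of $u$. Everything below $u$ is generated from $y_1,y_2$ by unchanged kernels. So the joint law of $x$ and of the latent vectors below $u$ stays fixed too.

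For $k=1,2$ we have $F_k\subseteq W_k$, so we can take orthonormal coordinates $y_k=(f_k,g_k)$. Here $f_k$ is a basis of $F_k$, and $g_k$ consists of a basis of $W_k\ominus F_k$ together with any padding. The vector $g_k$ is uncorrelated with $x_B$ and with the vector at the other child.

**Step 1.** Scale $\operatorname{Cov}(g_1,y_u)$ and $\operatorname{Cov}(g_2,y_u)$ continuously to zero. The edge matrices remain contractions. In the law of $(y_1,y_2,x_B)$, this rescales only covariances that are already zero.

Now put
$$P_k=\operatorname{Cov}(f_k,y_u),\qquad P=\binom{P_1}{P_2},\qquad R=\operatorname{Cov}(y_u,y_3).$$
From here on it suffices to keep $P_1P_2^\top$ and $PR$ fixed, with $P_1,P_2,R$ remaining contractions.

The matrix $P$ has $\dim W_u\le d$ rows. By polar decomposition, we may choose orthonormal coordinates for $y_u$ in which $P=(\Gamma_0^{1/2},0)$, where $\Gamma_0=PP^\top$.

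**Step 2.** Scale to zero the component of $R$ in $\ker P$. Afterwards $R=\binom{R_0}{0}$, where $R_0$ is a contraction whose columns lie in the range of $\Gamma_0$.

**Step 3.** Let $\Gamma_1\succ0$ be the covariance of $(f_1,f_2)$. It is $\Gamma_0$ with both diagonal blocks raised to $I$, so $\Gamma_1\succeq\Gamma_0$. For $0<s\le1$ set
$$\Gamma_s=(1-s)\Gamma_0+s\Gamma_1,\qquad P(s)=(\Gamma_s^{1/2},0),\qquad R(s)=\binom{\Gamma_s^{-1/2}\Gamma_0^{1/2}R_0}{0}.$$
The products $P_1P_2^\top$ and $PR$ are constant. The $P_k(s)$ are contractions, because the diagonal blocks of $\Gamma_s$ are at most $I$. The matrix $K_s=\Gamma_s^{-1/2}\Gamma_0^{1/2}$ is a contraction because $\Gamma_0\preceq\Gamma_s$, so $R(s)$ is one too.

It remains to check continuity at $s=0$. Any limit point $K$ of $K_s$ is a contraction with $\Gamma_0^{1/2}K=\Gamma_0^{1/2}$. For $a$ in the range of $\Gamma_0$, the vector $Ka-a$ lies in $\ker\Gamma_0$, so it is orthogonal to $a$. Since $\|Ka\|\le\|a\|$, we get $Ka=a$. Hence $R(s)\to R$.

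At $s=1$ we have $P_kP_k^\top=I$, so $f_k=P_ky_u$ almost surely. The first block of $y_u$ is therefore $\Gamma_1^{-1/2}(f_1,f_2)$, an orthonormal basis of $W_u$. The remaining coordinates are uncorrelated with all three neighbors, and hence with everything else. The padding at lower vertices also remains uncorrelated with its neighbors. ∎

### A.2 Proof of Theorem 4

Select $r$ coordinates from each of the three leaves, and call these blocks $1,2,3$. For a symmetric matrix $C$ with invertible blocks $C_{21}$ and $C_{13}$, put
$$\Phi(C)=C_{21}^{-1}C_{23}C_{13}^{-1}.$$

**An obstruction.** Suppose $v^\top\Phi(\Sigma)v<0$ for all $v\neq0$. Then $\Sigma\notin\mathcal M_{2r-1}$.

Indeed, membership gives $\Sigma_{ij}=R_iR_j^\top$ for $i\ne j$, where $R_i\in\mathbb R^{r\times(2r-1)}$ is the covariance of block $i$ with the latent vector at the median of the three leaves. By dimension, there is $(\beta,\gamma)\ne0$ with $R_2^\top\beta=R_3^\top\gamma=:h$. Then $v=R_1h=\Sigma_{12}\beta=\Sigma_{13}\gamma$ is nonzero, and
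$$v^\top\Phi(\Sigma)v=\beta^\top\Sigma_{23}\gamma=\|h\|^2\ge0.$$

**A construction.** Suppose $C$ is supported on the off-diagonal blocks among $1,2,3$, and $v^\top\Phi(C)v>0$ for some $v$. Then $I+\varepsilon C\in\mathcal M_{2r-1}$ for small $\varepsilon>0$.

To see this, choose $P\succ0$ with $Pv=\Phi(C)v$. Then $\Phi(C)-P$ is singular, so it equals $Q_2Q_3^\top$ with factors of $r-1$ columns. Put
$$R_1=(P^{-1/2},0),\qquad R_2=C_{21}(P^{1/2},Q_2),\qquad R_3=C_{31}(P^{1/2},Q_3).$$
These satisfy $R_iR_j^\top=C_{ij}$ for $i\neq j$. Make all latent vectors equal, and use the contractions $\sqrt\varepsilon R_i$ on the three leaf edges.

**The example.** Let $a=e_1+e_2$ and $b=e_1-e_2$. For $\eta>0$, define the invertible matrices
$$A=(a,\eta e_2,\dots,\eta e_r),\qquad B=(b,\eta e_2,\dots,\eta e_r).$$
Let $C$ be symmetric with
$$C_{21}=\eta^{-1}A^{-1},\qquad C_{13}=\eta^{-1}B^{-\top},\qquad C_{23}=-A^{-1}B^{-\top},$$
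and zero outside these blocks and their transposes. Let $J$ be symmetric with $J_{23}=J_{32}=e_1e_1^\top$ and zero elsewhere. Then
$$\Phi(C+tJ)=\eta^2(-I+tab^\top).$$
Its quadratic form is positive at $e_1$ when $t=2$, and at $e_2$ when $t=-2$. So, for small $\varepsilon$, both
$$\Sigma^*=I+\varepsilon(C+2J)\qquad\text{and}\qquad\Sigma^-=I+\varepsilon(C-2J)$$
lie in $\mathcal M_{2r-1}$. Every cut has at most one of the three blocks on one of its sides, so $\Sigma^*\in\mathcal R_r$.

Let $\mathcal B$ be the ball of symmetric matrices $I+\varepsilon(C+E)$ with $\|E-2J\|_F\le10$. On $\mathcal B$, put $\tau=(E_{23})_{11}$. Uniformly over such $E$, as $\eta\to0$,
$$\eta^{-2}\Phi(C+E)=(I+\eta AE_{21})^{-1}(-I+AE_{23}B^\top)(I+\eta E_{13}B^\top)^{-1}=-I+\tau ab^\top+O(\eta).$$
Fix a small $\eta$. By the obstruction, no point of $\mathcal B\cap\mathcal M_{2r-1}$ has $\tau=0$.

Now let $\varepsilon\to0$. Uniformly on $\mathcal B$,
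$$D=\tfrac14\varepsilon^2\|E-2J\|_F^2+O(\varepsilon^3).$$
Since $\|4J\|_F<6$, the value $D(\Sigma^-)$ is smaller than every value of $D$ on $\partial\mathcal B$.

Minimize $D$ over the compact set $\mathcal B\cap\mathcal M_{2r-1}\cap\{\tau\le0\}$, which contains $\Sigma^-$. The minimizer lies in the interior of $\mathcal B$ and has $\tau<0$. It is therefore a local minimum on $\mathcal M_{2r-1}$. A non-increasing path from it can reach neither $\partial\mathcal B$ nor $\{\tau=0\}$. So it cannot reach $\Sigma^*$, where $\tau=2$. ∎

## B Deferred proofs for re-rooted EM

### B.1 Proof of Lemma 3

By induction from the leaves, $V_c^\downarrow$ is the direct sum of $H_c$ and the spaces $Z_{c'}$ with $c'$ at or below $c$. The remaining $Z_{c'}$ lie in $H_c\oplus V_c^\uparrow$, and they span it by a dimension count. The two groups are uncorrelated under $\Sigma_{\mathcal H}$, so $\Sigma_{\mathcal H}$ is compatible with $\mathcal H$.

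The spaces $Z_c$ and $H_c$ are orthogonal under both $S$ and $\Sigma_{\mathcal H}$. Also $H_c\subseteq Y_v$, where $v$ is the parent of $c$. Induction from the root shows that $\Sigma_{\mathcal H}=S$ on every $Y_c$. The vector $z_c$ is a function of $x$ whose coordinates span $Y_c$. So the EM update returns $\Sigma_{\mathcal H}$.

Let $\Sigma$ be compatible with $\mathcal H$. The $\Sigma$-orthogonal complements of $H_c$ in $Y_c$ are mutually $\Sigma$-orthogonal and span $\mathbb R^p$. Thus $x^\top\Sigma^{-1}x$ is a sum of squares of elements of the spaces $Y_c$, and
$$\operatorname{tr}(\Sigma^{-1}S)=\operatorname{tr}(\Sigma^{-1}\Sigma_{\mathcal H}).$$
Applying this to $\Sigma$ and to $\Sigma_{\mathcal H}$ gives the KL identity.

Re-rooting from $o$ to $c$ changes the compatibility condition on one edge only. Under $\Sigma_{\mathcal H}$, the space $V_c^\downarrow$ is $H_c$ plus a part orthogonal to $V_c^\uparrow$. The space $V_c^\uparrow$ is $Y'$ plus a part orthogonal to $Y_o=H_c\oplus Y'$. So $F_{o\to c}$ is the projection of $H_c$ onto $Y'$. Since $\Sigma_{\mathcal H}=S$ on $Y_o$, this is the new $H_o$. ∎

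### B.2 The random initialization

From now on, norms, inner products and projections of observed variables are taken under $S$. The tree is oriented away from the initial root $o$. Put
$$s=\sqrt{2\,\mathrm{OPT}},\qquad L=7nr^2\sqrt{\kappa p}\,\delta^{-3/2}.$$

**Lemma 7.** *With probability at least $1-\delta$, for every $c\ne o$ and every $y\in V_c^\uparrow$,*
$$\|P_{V_c^\downarrow}y\|\le L\left(\|P_{G_c}y\|+s\|y\|\right).\tag{4}$$

*Proof.* Fix $c$, and let $s_1\ge s_2\ge\cdots$ be the canonical correlations between $V_c^\downarrow$ and $V_c^\uparrow$, padded with zeros.

We first show that $s_{r+1}\le s$, and may assume $s_{r+1}>0$. Let $\Sigma\in\mathcal R_r$. The span of the top $r+1$ canonical directions in $V_c^\downarrow$ contains a unit vector $a$ with $\Sigma(a,V_c^\uparrow)=0$. Then $a$ and $P_{V_c^\uparrow}a$ are independent under $\Sigma$, and have correlation at least $s_{r+1}$ under $S$. Data processing gives
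$$\mathrm{KL}(S\|\Sigma)\ge-\tfrac12\log(1-s_{r+1}^2)\ge\tfrac12s_{r+1}^2.$$

Let $A$ be the set of coordinates of $V_c^\downarrow$, and whiten this space by $a\mapsto S_{AA}^{1/2}a$. Then $G_c$ becomes the column span of $M=S_{AA}^{1/2}G_A$. Let $Q$ hold the top $k=\min(r,|A|)$ canonical directions as orthonormal columns. The whitened projection of $y$ is $Q\alpha+u$ with $\|u\|\le s\|y\|$. Hence
$$\sigma_{\min}(M^\top Q)\,\|\alpha\|\le\|M^\top(Q\alpha+u)\|+\|M^\top u\|\le\|M\|\left(\|P_{G_c}y\|+s\|y\|\right).$$
We have $M^\top Q=\Xi\,(Q^\top S_{AA}Q)^{1/2}$, where $\Xi$ is an $r\times k$ standard Gaussian matrix. So (4) holds with the constant $1+\sqrt\kappa\,\|G\|_F/\sigma_{\min}(\Xi)$.

By Markov's inequality, $\|G\|_F^2\le2pr/\delta$ except with probability $\delta/2$. Each column of $\Xi$ is within distance $t$ of the span of the others with probability at most $t$. If no column is, then $\sigma_{\min}(\Xi)\ge t/\sqrt r$. Take $t=\delta/(4nr)$, and take a union bound over the columns and the fewer than $2n$ edges. The resulting constant is at most $L$. ∎

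### B.3 Proof of Theorem 2

Assume (4). Let $H_c,Y_c,Z_c$ refer to the final system.

**The two visits to an edge.** When the root moves down from $v$ to a child $c$, the edge still carries $G_c$. This is replaced by
$$E_c=P_{I_c}G_c .$$
Here $I_c=X_o$ if $v=o$. Otherwise let $b$ be the sibling of $c$. Then $I_c=E_v\oplus H_b$ if $b$ was visited earlier, and $I_c=E_v\oplus G_b$ if not. When the root moves back up, $E_c$ is replaced by $H_c=P_{Y_c}E_c$. These two formulas give
$$I_c\ominus E_c\ \perp\ G_c,\qquad\qquad Z_c\ \perp\ E_c.\tag{5}$$

Fix $c\ne o$ and a unit vector $a\in Z_c$. Let $o=c_0,c_1,\dots,c_k=c$ be the path from the root, so that $k<n$.

**Step 1: $|\langle a,y\rangle|\le Ls\sqrt n\,\|y\|$ for every $1\le j\le k$ and $y\in I_{c_j}$.**

Put $y_j=y$ and $y_{i+1}=P_{E_{c_i}}y_i$ for $j\le i\le k$. Then $y_i\in I_{c_i}$ for $i\le k$. The difference $\rho_i=y_i-y_{i+1}$ lies in $I_{c_i}\ominus E_{c_i}\subseteq V_{c_i}^\uparrow$.

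Since $a\in V_{c_i}^\downarrow$, (4) and (5) give $|\langle a,\rho_i\rangle|\le Ls\|\rho_i\|$. Also $\langle a,y_{k+1}\rangle=0$ by (5), and $\sum_i\|\rho_i\|^2\le\|y\|^2$ by Pythagoras. Cauchy–Schwarz proves the claim.

**Step 2: $a$ is nearly uncorrelated with all later spaces $Z_{c'}$.**

Order the vertices by the time at which the tour leaves them for the last time, with $o$ at the end. The vertices after $c$ are its ancestors and the vertices in the subtrees of later siblings of $c_2,\dots,c_k$. By nestedness, their spaces $Z_{c'}$ all lie in
$$\Lambda_c=H_c\ \oplus\ X_o\ \oplus\bigoplus_{b\text{ earlier}}H_b\ \oplus\bigoplus_{b\text{ later}}V_b^\downarrow,$$
where $b$ ranges over the siblings of $c_2,\dots,c_k$. We bound the norm of the projection of $a$ on each summand.

- On $H_c$ it is zero.
- On $X_o$ and on each earlier $H_b$ it is at most $Ls\sqrt n$, by Step 1.
- For a later $b$, Step 1 gives $\|P_{G_b}a\|\le Ls\sqrt n$. Since $a\in V_b^\uparrow$, (4) gives $\|P_{V_b^\downarrow}a\|\le2L^2s\sqrt n$.

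There are at most $n$ summands, and they have disjoint supports. So the components $y^{(j)}$ of any $y\in\Lambda_c$ satisfy $\sum_j\|y^{(j)}\|^2\le\kappa\|y\|^2$. Therefore
$$|\langle a,y\rangle|\le\gamma\|y\|,\qquad\text{where }\gamma=2L^2n\sqrt\kappa\,s .$$

**Step 3: summing the errors.**

The output law is the product of the marginals of $S$ on the spaces $Z_c$. By the chain rule, $\mathrm{KL}(S\|\hat\Sigma)$ is the sum over $c$ of the mutual information, under $S$, between $Z_c$ and the later spaces. By Step 2, all the canonical correlations involved are at most $\gamma$. If $\gamma^2\le\frac12$, then
$$\mathrm{KL}(S\|\hat\Sigma)\le-\tfrac p2\log(1-\gamma^2)\le p\gamma^2.$$
If $\gamma^2>\frac12$, we use that $\operatorname{diag}S$ is compatible with every system. Lemma 3 then gives
$$\mathrm{KL}(S\|\hat\Sigma)\le\mathrm{KL}(S\|\operatorname{diag}S)\le\tfrac p2\log\kappa\le p\kappa\gamma^2.$$
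In both cases $\mathrm{KL}(S\|\hat\Sigma)\le8pn^2\kappa^2L^4\,\mathrm{OPT}$. Substituting the value of $L$ gives the stated bound.

**The consequences.** If $S=\Sigma^*$, then $\mathrm{OPT}=0$. Letting $\delta\to0$ proves (a).

For (b), the empirical covariance satisfies
$$\mathbb E\left\|\Sigma^{*-1/2}S\,\Sigma^{*-1/2}-I\right\|_F^2=p(p+1)/m.$$
So with probability at least $1-\delta$, this norm is at most $\zeta=\sqrt{2p^2/(m\delta)}$. If $\zeta\le\frac12$, then $\kappa(S)\le3\kappa(\Sigma^*)$ and $\mathrm{OPT}\le\mathrm{KL}(S\|\Sigma^*)\le\zeta^2/2$.

Let $K$ be the factor in the main bound, evaluated at $\kappa=3\kappa(\Sigma^*)$. Pinsker's inequality and the triangle inequality through $N(0,S)$ bound the total variation error by $\sqrt K\,\zeta$. This is at most $\epsilon$ once $m\ge2Kp^2/(\delta\epsilon^2)$, which also ensures $\zeta\le\frac12$. ∎
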